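# Planar Skylines on Distributed Data: A Short Proof of the Communication-Round Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ points in the plane, divided among $s$ sites, whose skyline is to be computed by a coordinator. The number $n$ is known in advance, but the skyline size $k$ is not. Zhang and Zhang showed that for every $r\ge 3$ this can be done in $r$ rounds with $O(sk(n/s)^{1/\lceil r/2\rceil})$ words of communication.

We give a simpler proof of their theorem, including its bounds on the running times. We use a deterministic recursion whose parameters are fixed beforehand. Every call has the same communication budget, and every call except the first is paid for by its own skyline point. There is then no need to estimate $k$ or to track the total number of surviving points.

## 1. Introduction

The skyline of a point set consists of the points that no other point dominates. Its computation goes back to Kung, Luccio and Preparata [11]. When the data is stored on several machines, the obvious method is to collect all the local skylines in one place. This may move nearly all of the data even if the answer is a single point. One would like the communication to depend mainly on the size of the answer, while keeping the number of rounds small.

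**The Coordinator Model and Previous Work.** There are $s$ sites, and each can talk only to a coordinator. A *round* consists of messages from the coordinator to the sites, followed by their replies. The data is partitioned *horizontally*: Site $i$ stores $n_i$ whole points, and $n=\sum_i n_i$.

Zhang and Zhang [13] gave a skyline algorithm in this model with $O(sk)$ words of communication and $\lceil k/2\rceil$ rounds. They also gave lower bounds of $\Omega(sk)$ bits in general and $\Omega(n)$ bits for one round. Our subject is their main result, a tradeoff between these extremes [13, Theorem 2]. Their algorithm repeatedly cuts the surviving points into vertical strips and prunes with the highest point of each strip. The difficulty in its analysis is that the right number of strips depends on the unknown $k$.

Our recursion comes from the sequential maxima algorithm of Kirkpatrick and Seidel [10], which finds an output point before it recurses. Chan and Chen [3] and Farach-Colton, Li and Tsai [7] ran multiway recursions of this type level by level, to compute convex hulls in few passes over a stream. Counting subproblems by giving each its own output point is a familiar argument; see [7, Section 4.1]. Output-sensitive skyline algorithms are also known for streams [4, 5], external memory [8] and quantum queries [6].

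**The Skyline Problem.** For distinct points $u=(x_u,y_u)$ and $v=(x_v,y_v)$, the point $u$ *dominates* $v$ if $x_u\ge x_v$ and $y_u\ge y_v$. We write $sk(P)$ for the set of undominated points of $P$. The coordinator must output $sk(S)$, where $S\neq\emptyset$ is the union of the sites' data. We put $k=|sk(S)|$.

**Our Contribution.** We reprove the tradeoff in full, as Theorem 1 below. The individual tools are classical. Our contribution is to combine them so that, with $b\approx(n/s)^{1/\lceil r/2\rceil}$, the communication bound is the product of two facts.

1. Each recursive call sends $O(sb)$ words.
2. There are at most $k+1$ calls.

We do not revisit the other results of [13].

**Preliminaries.** As in [13], a point or a counter occupies $O(1)$ words, and $n$, $s$, $r$ are known in advance. (The algorithm of [13] uses $n$ from its first round; see Equation (5) there.) Empty messages cost nothing.

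To remove ties, we define *left* and *right* by the lexicographic order on $(x,y)$, and *lower* and *higher* by the lexicographic order on $(y,x)$. Then $u$ dominates $v$ exactly when $u$ is both to the right of $v$ and higher than $v$. If several sites store the same point, the site index breaks the tie in both orders, so exactly one copy of each skyline point is undominated. A *strip* is an interval of the left-to-right order. The highest point of the empty set is a dummy that is lower than every real point.

The only outside result we need, besides sorting, is that the median of $N$ items can be found deterministically in $O(N)$ time [2].

## 2. A Communication-Round Tradeoff

**Theorem 1** (Zhang and Zhang [13]). *Let $n$ points in the plane be partitioned horizontally among $s$ sites, with $n$ known, and let $r\ge3$. A deterministic algorithm, which is not given the skyline size $k$, computes the skyline in at most $r$ rounds with*
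$$C=O\big(sk\,(n/s)^{1/\lceil r/2\rceil}\big)$$
*words of communication. Site $i$ spends $O(C/s+n_i\log n_i)$ time, and the coordinator spends $O(C)$ time. The hidden constants do not depend on $r$.*

### 2.1 Algorithm

Put $t=\lceil r/2\rceil$ and assume $n\ge s$; the trivial case $n<s$ is treated at the end. Let $b=\lfloor (n/s)^{1/t}\rfloor+1$, and let $g_0$ be the least of $1,b,b^2,\dots$ with $n\le sbg_0$. Thus
$$2\le b\le 2(n/s)^{1/t}\qquad\text{and}\qquad g_0\le b^{t-1}.$$

Each site first discards the points outside its local skyline. This does not change $sk(S)$, since domination is transitive. The parties then run Algorithm 1 on the remaining points with $g=g_0$.

---

**Algorithm 1.** $\mathrm{Sky}(P,g)$

**Input:** a set $P$ spread over the sites and a power $g$ of $b$, with $|P|\le 3sbg$

**Output:** $sk(P)$, at the coordinator

1. Each site sends the $g$-th, $2g$-th, $3g$-th, … of its points of $P$, counting from the left. These are the *samples*.
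2. If $g=1$, the coordinator now has all of $P$. It outputs $sk(P)$, and the call ends.
3. The coordinator cuts the plane into $m\le 3b$ strips with at most $2s$ samples each, and announces the boundaries. Let $P_1,\dots,P_m$ be the resulting parts of $P$, from left to right.
4. Each site sends its highest point in each $P_j$. The coordinator finds the highest point $p_j$ of $P_j$ and the highest point $h_j$ of $P_{j+1}\cup\dots\cup P_m$. Call $j$ *visible* if $p_j$ is higher than $h_j$.
5. For all visible $j$ in parallel, the coordinator outputs $p_j$, announces $p_j$ and $h_j$, and starts $\mathrm{Sky}(R_j,\,g/b)$, where
$$R_j=\{q\in P_j : q\text{ is to the right of }p_j\text{ and higher than }h_j\}.$$

---

In words, a strip is either dropped, or it yields one skyline point and becomes a separate, smaller problem. Each site can identify its own share of $R_j$ from the announcements.

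### 2.2 Analysis

**Correctness.** We first check that the input condition is maintained.

**Lemma 1.** *If $g>1$ and $|P|\le 3sbg$, then Line 3 can be carried out, and $|P_j|\le 3sb\,(g/b)$ for every $j$.*

*Proof.* There are at most $|P|/g\le 3sb$ samples, so grouping them from left to right, $s$ at a time, is one way to carry out Line 3.

Any $g$ consecutive points of a site's share of $P$ include a sample. So if Site $i$ has $c_i$ samples in $P_j$, it has fewer than $(c_i+1)g$ points there. Since $\sum_i c_i\le 2s$, we get $|P_j|\le 3sg$. ∎

**Lemma 2.** *The set $sk(P)$ is the disjoint union of the sets $\{p_j\}$ and $sk(R_j)$ over all visible $j$.*

*Proof.* A point of $P_j$ is never dominated from an earlier strip. It is dominated from a later strip exactly when it is lower than $h_j$. Hence $P_j$ contains no skyline point unless $j$ is visible.

Let $j$ be visible. Then $p_j$ is undominated, and it dominates all points of $P_j$ to its left. So all other skyline points in $P_j$ lie in $R_j$. Finally, suppose $u\in P$ dominates $q\in R_j$. Then $u$ is to the right of $p_j$, which rules out the earlier strips, and higher than $h_j$, which rules out the later ones. Thus $u\in R_j$, and therefore $sk(P)\cap R_j=sk(R_j)$. ∎

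By induction on $g$, the two lemmas show that $\mathrm{Sky}(P,g)$ outputs each point of $sk(P)$ exactly once, and nothing else.

**Round cost.** All calls with the same $g$ run together. Their messages are concatenated from left to right, with $O(1)$ words of delimiters per call and site. The announcement that starts a call and the replies in Line 1 form one round. If $g>1$, Lines 3 and 4 form a second round. As $g_0\le b^{t-1}$, there are at most $2(t-1)+1\le r$ rounds.

**Communication cost.** A call, not counting its subcalls, sends at most $3sb$ samples and $O(b)$ further words to and from each site. Every call except the first is started in Line 5 together with the output of a skyline point, and no point is output twice. So there are at most $k+1$ calls, and the total communication is
$$(k+1)\cdot O(sb)=O\big(sk(n/s)^{1/t}\big).$$

**Running time.** Sorting the samples in Line 3 would lose a logarithmic factor. We avoid this by splitting full buckets, as in a B-tree [1].

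**Lemma 3.** *Line 3 can be carried out in $O(sb)$ time.*

*Proof.* Keep a linked list of strips, each with an unsorted bucket of samples. Initially there is one strip, the whole plane. The samples arrive as $s$ sorted lists. Insert the lists one after another, each in a single left-to-right walk along the strips. When a bucket reaches $2s$ samples, split its strip at the median into two strips with $s$ samples each, and resume the walk at the left one.

After the first split every bucket holds at least $s$ samples, so there are never more than $3b$ strips. Hence there are fewer than $3b$ splits, costing $O(s)$ each. Each of the $s$ walks costs $O(b)$ plus $O(1)$ per inserted sample. ∎

The coordinator also performs Lines 4 and 5 in $O(sb)$ time, since the $h_j$ are suffix maxima of the $p_j$. In Line 2 it uses the skyline version of gift wrapping [9]: output the highest remaining point, delete it and all points to its left, and repeat. This costs $O(|P|)=O(sb)$ per output point. With at most $k+1$ calls and $k$ output points, the coordinator's total time is $O(skb)=O(C)$.

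Site $i$ computes its local skyline in $O(n_i\log n_i)$ time by sorting and scanning, and stores it in an array from left to right. Heights decrease along the array. So the site's share of each $P$, $P_j$ and $R_j$ is a subarray, whose highest point is its first entry. Calls with the same $g$ have disjoint inputs, so the site reads at most $n_i(1+1/b+1/b^2+\cdots)\le 2n_i$ samples in total.

The site's remaining work is to cut a subarray in two at a given left-right position or height, $O(b)$ times per call. If one side of the cut is empty, the two end entries reveal this in $O(1)$ time. Otherwise the site uses binary search. Such a cut permanently separates two neighboring entries, so it happens at most $n_i$ times. The site's total time is therefore $O(kb+n_i\log n_i)=O(C/s+n_i\log n_i)$.

Finally, if $n<s$, then $n\le s(n/s)^{1/t}$. In that case the sites send all their points in one round, and the coordinator gift-wraps them in $O(nk)=O(C)$ time. This completes the proof of Theorem 1. ∎

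**A comparison to the previous proof.** The two-round pattern of local samples followed by strip maxima is taken from [13]. There, however, the survivors of all strips are pooled and divided again. With $d$ strips, step $\ell$ keeps at most a fraction $2Y_\ell/d$ of the points, where $Y_\ell$ is the number of skyline points it finds. For known $k$, the product of these fractions is bounded by the AM-GM inequality, and $d$ is optimized against the cost of the last round. For unknown $k$, a second analysis resets $d$ at each step from a running guess of $k$, so that the product telescopes.

Keeping the strips apart removes the product, the optimization and the guessing. Each surviving strip gets $O(b)$ new strips, so the total adapts to the output by itself. The last round needs no separate estimate, because its calls have the same budget as all others. Fixing the sampling gap $g$ also replaces the estimation of global ranks by the count in Lemma 1, whose constant 3 does not accumulate from level to level.

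Lemma 3 and gift wrapping are needed only for the coordinator's time bound, which [13] states without giving an implementation.

## 3. Conclusion

For planar points under horizontal partition, the communication-round tradeoff of Zhang and Zhang follows from a recursion with at most $\lceil r/2\rceil$ levels and at most $k+1$ calls, each sending $O(sb)$ words. The argument uses the plane in Lemma 2, where the single point $h_j$ summarizes everything to the right of a strip. An extension to higher dimensions would need a replacement for that step.
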